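# Superset queries vs. conservative inference: Which extra queries are needed, and how many

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lange and Zilles proved that an indexable class is learnable with superset queries if and only if it is conservatively learnable from positive data, provided that the learner may query arbitrary recursive languages outside the class. We sharpen this equivalence in two respects and show that both refinements are optimal.

First, we determine exactly which extra languages are needed. A fixed supply of extra languages yields the equivalence if and only if it contains the complement of every singleton and all but finitely many finite languages. In particular, regular extra languages always suffice.

Second, we determine the exact relation between the number of queries and the number of hypotheses when both learners see the positive data. For recursive ordinals $\alpha$ and $\beta$, some class needs exactly $\alpha$ superset queries and exactly $\beta$ conservative hypotheses if and only if $1+\alpha\le\beta\le 2^\alpha$. Hence the equivalence survives a bound of $\alpha$ queries precisely when $\alpha$ is $0$, $1$, $\omega$, or an $\varepsilon$-number.

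## 1 Introduction

A learner in Angluin's query model [4] puts finitely many questions about an unknown language to an oracle and then commits itself to one hypothesis. A learner in Gold's model [7] cannot ask anything, but it may revise its hypothesis as examples arrive. It is called conservative [3] if it keeps each hypothesis until an example contradicts it.

Lange and Zilles [12] connected the two models for indexable classes of recursive languages. They allowed *extra* queries, which name languages outside the target class, and proved that extra superset queries have exactly the power of conservative inference from positive data. In symbols, $\mathit{xSupQ}=\mathit{ConsvTxt}$. Superset queries within the class do not reach this power, even together with membership queries [13].

Later work enlarged the supply of queries. Uniformly r.e. and more general families lead to characterizations of learning in the limit and of behaviourally correct learning [13, 14], and the comparison has been carried over to arbitrary classes of r.e. languages [10]. More recently, query feedback has been studied for language generation [15]. The dependence of conservative inference on the hypothesis space has also been examined, for spaces that equal the target class, comprise it, or are prescribed [18, 11]. To our knowledge, none of this work identifies the extra languages on which $\mathit{xSupQ}=\mathit{ConsvTxt}$ depends, or determines the cost of passing from one side to the other.

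The present paper settles both questions. The learner in [12] queries every conjecture of a conservative machine, so its extra languages are arbitrary recursive sets chosen anew for each class. We show that one fixed family suffices for all classes, namely the finite languages and the complements of singletons. This family is also necessary, except that finitely many finite languages may be left out.

We then count queries and hypotheses, using ordinal bounds in the tradition of [6, 1, 17]. Here the query learner receives the positive data free of charge; a simple example shows that otherwise no bound on the hypotheses limits the queries. Learners with positive data and boundedly many queries were studied by Jain and Kinber [8, 9]. We determine all pairs of complexities that indexable classes can have in the two models. For finite bounds, our upper estimate is an instance of the mind change technique from bounded query complexity [5]. Our contribution is its transfinite form for conservative inference, together with classes realizing every value that the estimates permit.

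Finally, the two refinements cannot be combined. No indexable supply of extra languages preserves bounds on the number of queries.

## 2 Notions and Notations

Our recursion theoretic notation follows [16]. We write $K$ for the halting set, $\langle\cdot,\cdot\rangle$ for a computable pairing function, and $D_n$ for the finite set with canonical index $n$. All elements of $D_n$ are smaller than $n$. Words are identified with natural numbers via the length-lexicographic order, and $[0,n]=\{0,\dots,n\}$. A *co-singleton* is a language $\mathbb N\setminus\{w\}$.

An *indexing* is a sequence $(H_j)_{j\in\mathbb N}$ of languages for which "$x\in H_j$" is decidable. A class is *indexable* if it is the range of an indexing. A *hypothesis space* for an indexable class $\mathcal C$ is an indexing whose range includes $\mathcal C$.

Fix a hypothesis space $(H_j)$ and a target $L\in\mathcal C$. The *superset query* $j$ is answered 'yes' if $L\subseteq H_j$. Otherwise it is answered 'no', with a counterexample from $L\setminus H_j$. A *restricted* query receives no counterexample. Note that the query $\mathbb N\setminus\{w\}$ decides whether $w\in L$. An algorithm *learns $\mathcal C$ with superset queries* if, for every $L\in\mathcal C$ and all truthful answers, it halts with an index of $L$. The classes learnable in this way with respect to some hypothesis space form $\mathit{xSupQ}$, or $\mathit{xresSupQ}$ if the queries are restricted.

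A *text* for $L$ is an infinite sequence $t$ of words and pause symbols in which exactly the words of $L$ occur. Its first $n+1$ items form $t_n$, and $\mathit{content}(t_n)$ is the set of words among them. Reading an item takes an algorithm at least one step.

An *inductive inference machine* (IIM) computes hypotheses from the segments $t_n$. It may return '?' before its first hypothesis. It learns $\mathcal C$ if, on every text for every $L\in\mathcal C$, its hypotheses converge to an index of $L$. It is *conservative* if, on these texts, it abandons a hypothesis $j$ only after reading a word outside $H_j$. The classes conservatively learnable with respect to some hypothesis space form $\mathit{ConsvTxt}$. Pauses and '?' do not affect $\mathit{ConsvTxt}$, since pauses can be skipped and an index of $\emptyset$ can serve as the initial output.

A conservative IIM can never abandon a superset of its target. This gives the following standard fact.

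**Proposition 1** *Let $M$ learn $\mathcal C$ conservatively with respect to $(H_j)$. If $M$ returns $j$ on a text for $L\in\mathcal C$, and $L\subseteq H_j$, then $H_j=L$.*

The result to be sharpened is the following.

**Proposition 2** ([12, Theorems 6 and 8]) $\mathit{xresSupQ}=\mathit{xSupQ}=\mathit{ConsvTxt}$.

## 3 Learning with prescribed extra languages

Let $\mathcal E$ be any class of recursive languages, not necessarily indexable. An *$\mathcal E$-space* for $\mathcal C$ is an indexing $(H_j)$ with
$$\mathcal C\subseteq\{H_j\mid j\in\mathbb N\}\subseteq\mathcal C\cup\mathcal E .$$
Requiring the hypothesis space to be an $\mathcal E$-space turns the three types above into $\mathit{SupQ}(\mathcal E)$, $\mathit{resSupQ}(\mathcal E)$, and $\mathit{ConsvTxt}(\mathcal E)$. By Proposition 2, each is included in $\mathit{ConsvTxt}$. The choice $\mathcal E=\emptyset$ gives Angluin's original query model, and the class of all recursive languages gives the model of [12]. As in [12], the indexing itself may depend on $\mathcal C$, and an index need not reveal whether it names an extra language.

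Our main result identifies all $\mathcal E$ for which nothing is lost.

**Theorem 3** *Let $\mathcal E$ be a class of recursive languages.*

*(a) The following are equivalent:*

1. $\mathit{resSupQ}(\mathcal E)=\mathit{ConsvTxt}$;
2. $\mathit{SupQ}(\mathcal E)=\mathit{ConsvTxt}$;
3. *$\mathcal E$ contains all co-singletons and all but finitely many finite languages.*

*(b) $\mathit{ConsvTxt}(\mathcal E)=\mathit{ConsvTxt}$ iff $\mathcal E$ contains all but finitely many finite languages.*

The proof rests on two propositions. For sufficiency, we compare each conjecture of a conservative IIM with each member of the target class and cut it off at the first disagreement. Cutting off faulty hypotheses is a familiar device in inductive inference. Here it forces every conjecture to be finite or to belong to the class.

**Proposition 4** *Let $\mathcal C\in\mathit{ConsvTxt}$, and let $\mathcal E$ contain all but finitely many finite languages. There are an $\mathcal E$-space $(G_g)$ for $\mathcal C$ and an algorithm that, on any text for any $L\in\mathcal C$, lists indices such that*

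*(i) $G_g=L$ for some listed $g$;*

*(ii) $G_g=L$ for every listed $g$ with $L\subseteq G_g$.*

*Proof.* Let $(L_i)$ be an indexing of $\mathcal C$, and let $M$ learn $\mathcal C$ conservatively with respect to $(H_j)$. Put
$$U_{i,j}=\{x\mid L_i\cap[0,x]=H_j\cap[0,x]\}.$$
These sets are uniformly decidable. If $L_i=H_j$, then $U_{i,j}=\mathbb N$. Otherwise $U_{i,j}$ is a finite initial segment of $\mathbb N$. In both cases $L_i\cap U_{i,j}\subseteq H_j$.

Let $\mathcal X$ be the finite collection of finite languages outside $\mathcal C\cup\mathcal E$. Since $L_i\notin\mathcal X$, we can compute from $i$ a number $n_i$ such that $L_i\cap[0,n_i]\ne F\cap[0,n_i]$ for all $F\in\mathcal X$. Call $(i,j)$ *good* if $n_i\in U_{i,j}$, and define the indexing
$$G_{\langle i,j\rangle}=\begin{cases}L_i\cap U_{i,j}&\text{if $(i,j)$ is good,}\\ L_i&\text{otherwise.}\end{cases}$$
The language $G_{\langle i,j\rangle}$ equals $L_i$ or is finite. It agrees with $L_i$ on $[0,n_i]$, so it is not in $\mathcal X$. Moreover, every $L_i$ occurs, since $L_i=H_j$ for some $j$. Hence $(G_g)$ is an $\mathcal E$-space for $\mathcal C$.

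Given a text $t$ for $L$, go through all pairs $(i,n)$. Whenever $j=M(t_n)$ is a hypothesis and $(i,j)$ is good, list $\langle i,j\rangle$.

If $j$ is the final hypothesis of $M$ and $L_i=L$, then $U_{i,j}=\mathbb N$. This proves (i). If $\langle i,j\rangle$ is listed and $L\subseteq G_{\langle i,j\rangle}$, then $L\subseteq G_{\langle i,j\rangle}\subseteq H_j$. Proposition 1 gives $H_j=L$, which proves (ii). □

For necessity, we must handle an arbitrary infinite collection of forbidden finite languages, however sparse or non-effective. Four fixed classes suffice for all such collections.

**Proposition 5** *There are indexable classes $\mathcal C_{b,p}$ of finite languages, $b,p\in\{0,1\}$, such that*

*(i) no language belongs to all four classes;*

*(ii) for all $b,p$, every difference of two r.e. sets that includes $\{n\mid D_n\in\mathcal C_{b,p}\}$ is cofinite.*

*Proof.* Let $(Z_e)$ be an effective list of all differences of two r.e. sets. Membership in these sets is uniformly decidable with oracle $K$.

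First, we use $K$ to colour the numbers $0,1,2,\dots$ in turn with colours $0$ and $1$. Requirement $\langle e,b\rangle$ demands that some number outside $Z_e$ have colour $b$. To colour $n$, find the least unmet requirement $\langle e,b\rangle\le n$ with $n\notin Z_e$, and give $n$ colour $b$. If there is none, give $n$ colour $0$.

Each requirement is selected at most once. So if $Z_e$ has infinite complement, both $\langle e,0\rangle$ and $\langle e,1\rangle$ are eventually met. Let $Y_b$ be the set of numbers with colour $b$. Then $Y_b$ is $K$-recursive, and $Y_b\subseteq Z_e$ implies that $Z_e$ is cofinite.

Second, define
$$\mathcal C_{b,p}=\{D_n\mid n\in Y_b\ \text{ or }\ |D_n|\equiv p \pmod 2\}.$$
Assertion (ii) is now clear. If $n$ has colour $b$ and $|D_n|\equiv p$, then $D_n\notin\mathcal C_{1-b,1-p}$. This gives (i).

Third, we index $\mathcal C_{b,p}$. Choose a recursive predicate $R$ such that $n\in Y_b$ iff $\exists m\,\forall s\,R(n,m,s)$. Let $L_{\langle n,m\rangle}=D_n$ if $|D_n|\equiv p$ or if $R(n,m,s)$ holds for all $s$. Otherwise let $L_{\langle n,m\rangle}=D_n\cup\{n+s\}$, where $s$ is least with $\neg R(n,m,s)$. Membership of $x$ is decided by inspecting the values $s\le x$. In the second case, the added word makes the cardinality congruent to $p$. So the range of this indexing is exactly $\mathcal C_{b,p}$. □

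*Proof of Theorem 3.* First, we prove sufficiency. Let $\mathcal E$ contain all but finitely many finite languages, and apply Proposition 4 to a class $\mathcal C\in\mathit{ConsvTxt}$.

For (b), an IIM on input $t_n$ runs the listing algorithm for $n$ steps. It returns the first listed $g$ with $\mathit{content}(t_n)\subseteq G_g$. If there is none, it repeats its previous output, initially '?'. This IIM is conservative. It converges to the first listed superset of the target, which exists by (i) and is correct by (ii).

For (a), suppose that $\mathcal E$ also contains the co-singletons, and add them to $(G_g)$. The query learner uses them to generate the text whose $x$-th item is $x$ if $x$ is in the target, and a pause otherwise. It runs the listing algorithm on this text, queries each listed index, and returns the first one answered 'yes'. No counterexamples are used. So (3) implies (1), and (1) clearly implies (2).

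Second, suppose that infinitely many finite languages lie outside $\mathcal E$. By Proposition 5(i), one of the four classes, say $\mathcal C$, omits infinitely many of them. Thus every $\mathcal E$-space for $\mathcal C$ omits infinitely many finite languages. We have $\mathcal C\in\mathit{ConsvTxt}$, since an IIM can conjecture the content of its input.

Assume that $M$ learns $\mathcal C$ with respect to an $\mathcal E$-space $(H_j)$, either with superset queries or conservatively. Define a partial recursive function $\psi$ as follows.

- If $M$ is a query learner, answer its queries truthfully for $D_n$, using least counterexamples. This is effective because $D_n$ is finite. Let $\psi(n)$ be the hypothesis of $M$, if it returns one.
- If $M$ is an IIM, run it on a text for $D_n$ computed from $n$. Let $\psi(n)$ be its first hypothesis $j$ with $D_n\subseteq H_j$, if there is one.

For every $D_n\in\mathcal C$, the value $\psi(n)$ is defined and $H_{\psi(n)}=D_n$. In the second case this uses Proposition 1. Now
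$$Z=\operatorname{dom}\psi\setminus\{n\in\operatorname{dom}\psi\mid H_{\psi(n)}\ne D_n\}$$
is a difference of two r.e. sets. By Proposition 5(ii), it is cofinite. Hence $(H_j)$ contains all but finitely many finite languages, a contradiction. This completes (b) and shows that (2) implies the condition on finite languages in (3).

Third, suppose that $\mathbb N\setminus\{w\}\notin\mathcal E$. Here we use the argument of [12, Theorem 7]. The class consisting of $\mathbb N$ and the finite subsets of $\mathbb N\setminus\{w\}$ is in $\mathit{ConsvTxt}$: conjecture the content until $w$ appears, and then conjecture $\mathbb N$. In an $\mathcal E$-space for this class, every language other than $\mathbb N$ omits some word different from $w$. So on target $\mathbb N$ all counterexamples can be chosen different from $w$. The resulting run is also truthful for the finite set of these counterexamples, and the learner fails on one of the two targets. Thus (2) implies (3). □

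In particular, a conservatively learnable class of regular, context-free, or context-sensitive languages can be learned with superset queries that stay on the same level of the Chomsky hierarchy. Taking complements gives the dual result: $\mathcal E$ provides the full power of extra subset queries iff it contains all singletons and all but finitely many cofinite languages.

The necessity proof used the fact that, as in [12], queries and hypotheses come from the same space. One may ask what remains if only the queries are constrained. Let $\mathit{SupQ}^*(\mathcal E)$ be defined like $\mathit{SupQ}(\mathcal E)$, except that the final hypothesis refers to a second, arbitrary indexing. Merging the two indexings shows that $\mathit{SupQ}^*(\mathcal E)\subseteq\mathit{ConsvTxt}$.

The next theorem characterizes equality for all $\mathcal E$ closed under adding finitely many words. It also strengthens the separation from [13] mentioned in the introduction: even all cofinite languages together with unconstrained hypotheses do not suffice.

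**Theorem 6** *(a) If $\mathit{SupQ}^*(\mathcal E)=\mathit{ConsvTxt}$, then $\mathcal E$ contains all co-singletons, and some finitely many members of $\mathcal E$ have empty intersection.*

*(b) The converse holds if $\mathcal E$ is closed under adding finitely many words to its members.*

*Proof.* (a) The argument for co-singletons applies unchanged. Suppose that no finite intersection of members of $\mathcal E$ is empty. Since the co-singletons are in $\mathcal E$, all these intersections are infinite. Consequently, either the even numbers or the odd numbers meet each of them in an infinite set. Call this set $B$. Let $c_0<c_1<\cdots$ enumerate its complement, and put $A_k=B\cup\{c_k\}$.

Let $(M_k,f_k)$ be an effective list of all pairs of a query learner and a binary partial recursive function. A *$k$-scenario* is a halting computation of $M_k$, together with the answers supplied, that satisfies the following conditions. Here $D$ consists of $c_k$ and all counterexamples supplied.

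- $D\subseteq A_k$.
- If query $j$ received counterexample $x$, then $f_k(j,x)=0$.
- If query $j$ received 'yes', then $f_k(j,x)=1$ for all $x\in D$.

The $k$-scenarios can be enumerated uniformly in $k$, in such a way that none appears before stage $\max D$. Let $s_k$ be the stage at which the first one appears, with $s_k=\infty$ if there is none.

If $s_k<\infty$, fix this first scenario and its set $D$, and let $z_k$ be the least element of $B$ above $s_k$. Search for distinct $y,y'\in B$ above $z_k$ such that $f_k(j,y)=f_k(j,y')=1$ for all queries $j$ answered 'yes'. Let $\mathcal C$ consist of all $A_k$ and, whenever the search succeeds, of $D\cup\{y\}$ and $D\cup\{y'\}$. This class is indexable, because canonical indices of its finite members can be enumerated.

First, $\mathcal C\in\mathit{xSupQ}=\mathit{ConsvTxt}$. Using co-singletons, a learner finds the unique $k$ with $c_k$ in the target. It then queries $\{x\in A_k\mid x\le s_k\}$, which is decidable uniformly in $k$. The answer is 'yes' iff $s_k=\infty$, and in that case the target is $A_k$. After 'no', the learner computes $z_k$ and tests it for membership. If $z_k$ is in the target, the target is $A_k$. Otherwise the learner waits for the search to succeed and tests $y$.

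Second, assume that $M_k$ learns $\mathcal C$ with queries from an $\mathcal E$-space whose membership problem is decided by $f_k$. A truthful run on $A_k$ is a $k$-scenario, so $s_k<\infty$. If the search failed, $A_k$ would be the only member of $\mathcal C$ containing $c_k$. Every language answered 'yes' in the first scenario would then be $A_k$ or a member of $\mathcal E$. These languages would share infinitely many elements of $B$, and the search would succeed after all.

So $D\cup\{y\}$ and $D\cup\{y'\}$ both belong to $\mathcal C$. The first scenario is truthful for both, and $M_k$ fails on one of them.

(b) Choose $P_1,\dots,P_m\in\mathcal E$ with empty intersection. By closure, $\mathcal E$ contains $\mathbb N$ and all languages $P_r\cup U_{i,j}$, with $U_{i,j}$ as in Proposition 4. These languages are uniformly decidable, and
$$L_i\cap U_{i,j}=L_i\cap\bigcap_{r=1}^m(P_r\cup U_{i,j}).$$
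So a restricted query for $L_i\cap U_{i,j}$ can be replaced by $m+1$ queries for languages in $\mathcal C\cup\mathcal E$. Apply this replacement to the learner constructed in Theorem 3 for the family of all finite languages and co-singletons. □

## 4 Learning with boundedly many extra queries

We now turn to the cost of the equivalence. Consider the languages $[0,n]\setminus\{w\}$ for $w\le n$. An IIM learns them with one hypothesis by waiting for $n$ different words. A query learner needs $n$ superset queries, since the oracle can answer so as to exclude at most one language at a time. The difference lies in the cost of obtaining the positive data.

We therefore give both learners the same data. A *text-assisted* learner is a superset query learner that may also read a text for the target, and must succeed for every such text. Since co-singleton queries generate a text, these learners identify exactly the classes in $\mathit{xSupQ}$. We may assume that their queries are restricted, because after 'no' a counterexample can be found in the text.

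Bounds are expressed by counters, cf. [6, 17]. An *$\alpha$-counter* is a decidable set $W$ with a decidable strict partial order $\prec$ that admits a strictly increasing map $\rho$ into the ordinals below $\alpha$. The map $\rho$ need not be computable.

- A text-assisted learner *uses $\alpha$ queries* if it labels its queries with elements of some $\alpha$-counter, and the labels strictly decrease in every run on a target from the class.
- An IIM *uses $\alpha$ hypotheses* if it labels its first hypothesis and each changed hypothesis in the same manner.

For finite $\alpha$, this means at most $\alpha$ queries or at most $\alpha$ successive hypotheses. The corresponding types of text-assisted and conservative learning are $\mathit{xSupQ}^{\alpha}$ and $\mathit{ConsvTxt}^{\alpha}$. Let $q(\mathcal C)$ and $h(\mathcal C)$ be the least $\alpha$ with $\mathcal C\in\mathit{xSupQ}^{\alpha}$ and $\mathcal C\in\mathit{ConsvTxt}^{\alpha}$, respectively, if such an $\alpha$ exists. All arithmetic below is ordinal arithmetic.

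For a counter $W$, let $2^W$ be the set of finite strictly decreasing sequences over $W$, including the empty sequence. Write $\sigma\sqsubset\tau$ if $\sigma$ is a proper prefix of $\tau$, or if $\sigma$ has the $\prec$-smaller entry at the first position where they differ. By the Cantor normal form to base $2$, the map
$$(c_1,\dots,c_m)\mapsto 2^{\rho(c_1)}+\dots+2^{\rho(c_m)}$$
shows that $2^W$ is a $2^\alpha$-counter whenever $W$ is an $\alpha$-counter. If $W$ is a well-ordering of type $\alpha$, then $2^W$ is a well-ordering of type $2^\alpha$.

The two simulations in the next proof are adapted from [12]. What is added is the control of the counters.

**Theorem 7** *For every ordinal $\alpha$,*
$$\mathit{ConsvTxt}^{1+\alpha}\subseteq\mathit{xSupQ}^{\alpha}\subseteq\mathit{ConsvTxt}^{2^\alpha}.$$

*Proof.* First, let a conservative IIM use $1+\alpha$ hypotheses. Run it on the text, query each new hypothesis, and return the first one answered 'yes'. This succeeds by Proposition 1. If $\alpha$ is infinite, then $1+\alpha=\alpha$, and the queries inherit the labels of the hypotheses. If $\alpha$ is finite, hypothesis number $\alpha+1$ must be correct and is returned without a query.

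Second, let $M$ be a text-assisted learner with hypothesis space $(H_j)$ and $\alpha$-counter $W$. On input $t_n$, an IIM $N$ runs $M$ on $t$ for $n$ steps. It answers query $j$ with 'yes' iff $\mathit{content}(t_n)\subseteq H_j$. Call the run *accepted* if $M$ halts and its labels form a strictly decreasing sequence in $W$.

If the run is not accepted, $N$ repeats its previous output, initially '?'. Otherwise, let $i$ be the hypothesis of $M$. Let $j_1,\dots,j_m$ be the queries answered 'yes', and let $c_1,\dots,c_m$ be their labels. Then $N$ returns a code of $(i,j_1,\dots,j_m)$, interpreted as the language
$$H_i\cap H_{j_1}\cap\dots\cap H_{j_m}.$$
The label of the run is $(c_1,\dots,c_m)\in 2^W$. If the output is a new hypothesis, $N$ attaches this label to it.

Let $t$ be a text for a target $L$ from the class. The truthful run of $M$ on $t$ is finite, and each of its negative answers is eventually witnessed by the text. So for all large $n$, it is the simulated run and is accepted. Hence $N$ converges to an index of $L$.

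Now consider two consecutive accepted runs that differ. Both are computations of $M$ on $t$, so their first difference is an answer to a query. Negative answers persist as $n$ grows. Therefore some query $j_r$, answered 'yes' in the earlier run, is answered 'no' in the later one. A word outside $H_{j_r}$, and hence outside the earlier hypothesis, has appeared. So $N$ is conservative.

Moreover, the label of the later run consists of $c_1,\dots,c_{r-1}$ followed by zero or more entries $\prec c_r$. It is therefore $\sqsubset$-smaller than the earlier label. So $N$ uses $2^\alpha$ hypotheses. □

Both simulations keep linear counters linear. The next theorem shows that the two inclusions are the only constraints on $q$ and $h$.

**Theorem 8** *Let $\alpha$ and $\beta$ be recursive ordinals. There is an indexable class $\mathcal C$ with $q(\mathcal C)=\alpha$ and $h(\mathcal C)=\beta$ iff $1+\alpha\le\beta\le 2^\alpha$.*

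*Proof.* If such a class exists, then $\beta\ge1$, so $\beta=1+\gamma$ for some $\gamma$. Theorem 7 gives $\alpha\le\gamma$ and $\beta\le2^\alpha$.

Conversely, let $1+\alpha\le\beta\le2^\alpha$. We construct one class that needs many hypotheses and another that needs many queries. For an element $v$ of a well-ordering, $o(v)$ denotes the order type of its predecessors.

*A class $\mathcal I$ with $h(\mathcal I)=\beta$ and $q(\mathcal I)\le\alpha$.* Let $W$ be a recursive well-ordering of type $\alpha$, and let $V$ be the initial segment of $2^W$ of type $\beta$. The set $V$ is decidable, and we code its elements as words. Let $\mathcal I$ consist of the languages
$$I_v=\{u\in V\mid v\sqsubseteq u\},\qquad v\in V.$$
This class is indexable, and $I_v\subseteq I_u$ iff $u\sqsubseteq v$. An IIM may conjecture $I_v$, with label $v$, for the $\sqsubset$-least word $v$ seen so far. Hence $h(\mathcal I)\le\beta$.

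For the lower bound, take any IIM that learns $\mathcal I$ with a $\gamma$-counter. We claim that whenever its current hypothesis is correct on a segment of a text for $I_v$, the label $c$ of this hypothesis satisfies $\rho(c)\ge o(v)$. Indeed, for each $u\sqsubset v$, the segment extends to a text for the proper superset $I_u$. On that text the IIM later changes to a correct hypothesis. By induction, the label $c'$ of the latter satisfies $\rho(c')\ge o(u)$, and so $\rho(c)>o(u)$. This proves the claim. Thus $\gamma>o(v)$ for all $v\in V$, that is, $\gamma\ge\beta$.

A text-assisted learner finds the target $I_{v^*}$ by transfinite binary search. It maintains a word $v$ from the text and a prefix $P$ of the sequence $v$, such that $P\sqsubseteq v^*\sqsubseteq v$. Initially $v$ is the first word of the text and $P$ is empty. If $P=v$, the learner returns $I_v$. Otherwise, let $Pc$ be the prefix of $v$ that extends $P$ by one entry. Then $Pc\in V$, and the learner queries $I_{Pc}$ with label $c$.

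- If the answer is 'yes', then $Pc\sqsubseteq v^*$. Replace $P$ by $Pc$.
- If the answer is 'no', read the text until a word $v'\sqsubset Pc$ is available. Since $P\sqsubseteq v^*\sqsubseteq v'\sqsubset Pc$, the sequence $v'$ starts with $P$, and its next entry, if any, is $\prec c$. Replace $v$ by $v'$.

In both cases the invariant is preserved, and the next label is $\prec c$. So the search terminates correctly, and $q(\mathcal I)\le\alpha$.

*A class $\mathcal S$ with $h(\mathcal S)\le1+\alpha$ and $q(\mathcal S)=\alpha$.* This class is a variant of the generalized Schreier families [2]. Let $(W',\prec)$ be a recursive well-ordering of type $1+\alpha$ on a decidable set of numbers. A *descent* for a non-empty finite set $D=\{x_0<\dots<x_n\}$ is a sequence $v_0\succ\dots\succ v_n$ in $W'$ such that $v_k\le x_k$, as numbers, for all $k$.

Let $\mathcal S$ consist of all $D$ that have a descent. For $D\in\mathcal S$, let $r(D)$ be the $\prec$-largest last term of a descent for $D$. Each $D$ has only finitely many candidate descents, so $\mathcal S$ is indexable and $r$ is computable. We need two properties.

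(S1) If $\emptyset\ne D\subsetneq D'\in\mathcal S$, then $D\in\mathcal S$ and $r(D)\succ r(D')$.

(S2) If $D\in\mathcal S$ and $v\prec r(D)$, then $D\cup\{x\}\in\mathcal S$ and $r(D\cup\{x\})\succeq v$ for all sufficiently large $x$.

For (S1), the $k$-th smallest element of $D$ is at least the $k$-th smallest element of $D'$. So the first $|D|$ terms of any descent for $D'$ form a descent for $D$. For (S2), append $v$ to a descent ending in $r(D)$.

By (S1), an IIM may conjecture the content $D$ of its input, once this is non-empty, with label $r(D)$. Hence $h(\mathcal S)\le1+\alpha$, and Theorem 7 gives $q(\mathcal S)\le\alpha$.

Assume that a text-assisted learner $M$ learns $\mathcal S$ with a $\gamma$-counter, where $\gamma<\alpha$. We construct a run, maintaining a set $D\in\mathcal S$ such that

- all words read so far lie in $D$, and all answers so far are truthful for $D$;
- all languages answered 'yes' are cofinite;
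- $o(r(D))\ge1+\delta$, where $\delta$ is the $\rho$-value of the last label, or $\delta=\gamma$ before the first query.

Since $1+\gamma<1+\alpha$, we can start with $D=\{x\}$ for a sufficiently large $x$.

Given $D$, continue the input as a text for $D$. By (S2), $D\cup\{x\}\in\mathcal S$ for all large $x$. For large $x$, this language also fits all answers and all words read. Hence $M$ cannot halt without a further query. As it must halt on target $D$, it queries some language $Q$, with a label of value $\delta'<\delta$.

If $Q$ is cofinite, answer truthfully for $D$. Otherwise, use (S2) to choose $x\notin Q$ that lies in all languages previously answered 'yes' and satisfies $o(r(D\cup\{x\}))\ge1+\delta'$. Add $x$ to $D$ and answer 'no'. Either way the conditions are preserved. We obtain an infinite decreasing sequence of ordinals, a contradiction. So $q(\mathcal S)=\alpha$.

Finally, let $\mathcal C$ be the union of a copy of $\mathcal I$ on the even numbers and a copy of $\mathcal S$ on the odd numbers. All its languages are non-empty, so the first word of a text tells a learner which strategy to use. The disjoint union of the two counters serves as a counter. The lower bounds for the two parts also apply to $\mathcal C$. Therefore $q(\mathcal C)=\alpha$ and $h(\mathcal C)=\beta$. □

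This settles every inclusion between the two hierarchies at recursive levels. Recall that $\alpha$ is an $\varepsilon$-number if $\omega^\alpha=\alpha$.

**Corollary 9** *Let $\alpha$ and $\beta$ be recursive ordinals.*

*(a) $\mathit{xSupQ}^{\alpha}\subseteq\mathit{ConsvTxt}^{\beta}$ iff $2^\alpha\le\beta$.*

*(b) $\mathit{ConsvTxt}^{\beta}\subseteq\mathit{xSupQ}^{\alpha}$ iff $\beta\le1+\alpha$.*

*(c) $\mathit{xSupQ}^{\alpha}=\mathit{ConsvTxt}^{\beta}$ iff $\beta=1+\alpha$ and $\alpha$ is $0$, $1$, $\omega$, or an $\varepsilon$-number.*

*Proof.* Sufficiency in (a) and (b) is Theorem 7. For necessity, note that $1+\gamma\le2^\gamma$ for all $\gamma$, and apply Theorem 8 to the pairs $(\alpha,2^\alpha)$ and $(\alpha+1,1+\alpha+1)$.

For (c), it remains to solve $1+\alpha=2^\alpha$. The finite solutions are $0$ and $1$. If $\alpha=\omega\cdot\gamma+n$ with $\gamma\ge1$ and $n$ finite, then $2^\alpha=\omega^\gamma\cdot2^n$ is a limit ordinal. So the equation says that $n=0$ and $\omega\cdot\gamma=\omega^\gamma$. For finite $\gamma$, this means $\gamma=1$. For infinite $\gamma$, we have $\omega^\gamma=\omega\cdot\omega^\gamma$, so it means $\gamma=\omega^\gamma$, in which case $\alpha=\gamma$. □

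The learners in Theorem 7 use arbitrary extra languages, whereas those in Theorem 3 come with no bound on their queries. This is unavoidable. Restricting the extra languages to any indexable family can turn a single query into a number of queries that no counter bounds.

**Theorem 10** *For every indexable class $\mathcal E$ there is an indexable class $\mathcal C$ with $q(\mathcal C)\le1$ such that, for no ordinal $\alpha$, a text-assisted learner using $\alpha$ queries learns $\mathcal C$ with respect to an $\mathcal E$-space.*

*Proof.* Let $(E_n)$ be an indexing of $\mathcal E$, and put
$$R_k=\{\langle k,0\rangle\}\cup\{\langle k,2n+2\rangle\mid n\in\mathbb N,\ \langle k,2n+2\rangle\notin E_n\},\qquad R_{k,s}=R_k\cup\{\langle k,2s+1\rangle\}.$$
No $R_k$ belongs to $\mathcal E$. Choose a recursive predicate $P$ such that $Y=\{k\mid\exists m\,\forall s\,P(k,m,s)\}$ is not $K$-recursive. Let $\mathcal C$ consist of all $R_{k,s}$ and of the $R_k$ with $k\in Y$.

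To index $\mathcal C$, list all $R_{k,s}$. In addition, for each $(k,m)$, list $R_k$ extended by $\langle k,2s+1\rangle$ for the least $s$ with $\neg P(k,m,s)$, if there is one. A conservative IIM conjectures $R_k$ once it knows $k$, and $R_{k,s}$ once it has seen $\langle k,2s+1\rangle$. So $h(\mathcal C)\le2$, and $q(\mathcal C)\le1$ by Theorem 7.

Assume that a text-assisted learner $M$ with counter $W$ learns $\mathcal C$ with respect to an $\mathcal E$-space $(H_j)$. Given $k$, run $M$ with truthful answers on a text for $R_k$ computed from $k$. The oracle $K$ supplies each answer. It also tells whether $M$ will ever produce another query or a hypothesis. Reject $k$ if it will not, or if the labels fail to form a strictly decreasing sequence in $W$. If $M$ returns $j$, accept $k$ iff $H_j=R_k$, which $K$ decides as well.

The procedure terminates because $W$ is well-founded. It accepts every $k\in Y$, since $M$ learns $R_k$. If it accepts $k$, then $R_k\in\mathcal C\cup\mathcal E$, and hence $k\in Y$. So $Y$ is $K$-recursive, a contradiction. □

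## 5 Summary

The table shows when a supply $\mathcal E$ of extra languages provides the full power of $\mathit{xSupQ}=\mathit{ConsvTxt}$.

| Learning type | Necessary and sufficient content of $\mathcal E$ |
|---|---|
| $\mathit{SupQ}(\mathcal E)$, $\mathit{resSupQ}(\mathcal E)$ | all co-singletons and all but finitely many finite languages |
| $\mathit{ConsvTxt}(\mathcal E)$ | all but finitely many finite languages |
| $\mathit{SupQ}^*(\mathcal E)$, for $\mathcal E$ closed under adding finitely many words | all co-singletons and finitely many languages with empty intersection |

The condition in the last row is necessary for every $\mathcal E$. We have not determined an exact condition for $\mathit{SupQ}^*(\mathcal E)$ without the closure assumption.

With arbitrary extra languages and access to a text, the two complexities satisfy
$$1+q(\mathcal C)\le h(\mathcal C)\le2^{q(\mathcal C)},$$
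and every pair of recursive ordinals in this range occurs. Thus $n$ queries may save $2^n-1$ mind changes, while at $\omega$ and at every recursive $\varepsilon$-number the two models coincide again.
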